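\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}[1]{\left\Vert #1\right\Vert_{\mathrm{TV}}}

\title{Sharp lower and upper bounds for extracting independent samples
from hidden Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kontorovich and Weiss showed that the empirical distribution of a geometrically
ergodic hidden Markov chain obeys the iid deviation bounds up to dimension-free
constants. We ask whether this can be strengthened to a reduction. Can $n$
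observations of an unknown chain, with known uniform ergodicity constants
$(G,\theta)$, be converted into order $n$ samples that are close in total variation
to independent draws from the stationary law? On unrestricted alphabets they cannot:
each sample costs asymptotically $\log n/\log(1/\theta)$ observations, and for $G=1$
plain thinning is exactly minimax. For stationary laws within a factor of two of
uniform on $n^\alpha$ symbols, we determine the cost to first order for every positive
$\alpha\ne1$. It is $\min\{1,\alpha/2\}\log n/\log(1/\theta)$ for $\alpha>1$, and it
drops to a constant, the worst-case integrated autocorrelation time, for $\alpha<1$.
No bound on the number of hidden states is assumed.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X_1,X_2,\ldots$ be a stationary Markov chain on a countable set, with kernel $A$
and stationary law $\pi$. As in \cite{KW}, we call it \emph{$(G,\theta)$-geometrically
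ergodic} if
\begin{equation}\label{eq:erg}
\sup_x\TV{A^s(\cdot\mid x)-\pi}\le G\theta^s,\qquad s=0,1,2,\ldots
\end{equation}
Throughout, $G\ge1$ and $0<\theta<1$ are fixed. Drawing $Y_t\in\N$ from an emission law
$B(\cdot\mid X_t)$, independently given $X$, produces a hidden Markov chain with
one-dimensional marginal $\rho=B\pi$. Let $\cH$ be the class of all processes $Y$
obtained in this way.

Kontorovich and Weiss \cite{KW} proved that for $Y\in\cH$ the empirical distribution of
$Y_1,\ldots,Y_n$ approximates $\rho$ at the iid rate and with subgaussian tails, both
in the supremum norm and in total variation. Their constants involve only $G$ and
$\theta$. For these two purposes, the trajectory is as good as a constant multiple of
$n$ independent draws, however many states and symbols there are.

These rates are already of the right order for independent data, so the main room for
improvement is in scope. The strongest extension would be a single procedure that turns
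the trajectory into $cn$ independent draws. Every method designed for iid data could
then be run on its output, with its guarantee intact. We determine how far such an
extension is possible.

An \emph{$(n,m)$-converter} is a Markov kernel that receives $(Y_1,\ldots,Y_n)$ and
returns $Z=(Z_1,\ldots,Z_m)\in\N^m$. For $\mathcal C\subseteq\cH$, put
\[
\delta(\mathcal C;n,m)=\inf_{\text{converters}}\ \sup_{Y\in\mathcal C}\
\TV{\cL(Z)-\rho^{\otimes m}},
\]
where $\cL$ denotes the law. This is a deficiency in the sense of Le Cam \cite{LC}. The
converter knows the class $\mathcal C$ but not the chain. It may output symbols that it
has not seen, and its running time is unrestricted. We refer to $n/m$ as the
\emph{cost} of a sample. The familiar converter is \emph{thinning}, which keeps
observations at widely spaced times and has cost of order $\log n$.

\subsection{Main results}

\paragraph{No dimension-free reduction.}
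On an unrestricted alphabet, nothing does substantially better than thinning.

\begin{theorem}\label{thm:free}
Let $2\le m\le n$, and let $s_1,\ldots,s_{m-1}$ be integers that sum to $n-1$ and differ
from one another by at most $1$. Then
\[
1-\prod_{i=1}^{m-1}(1-\theta^{s_i})\ \le\ \delta(\cH;n,m)\ \le\
1-\prod_{i=1}^{m-1}(1-G\theta^{s_i})_+ .
\]
The upper bound is achieved by thinning. The lower bound holds already for the subclass
of fully observed, finite, reversible Markov chains.
\end{theorem}

For $G=1$ the two sides coincide for all $n$ and $m$. For any $G$, if
$m\sim cn\log(1/\theta)/\log n$, then the error tends to $0$ when $c<1$ and to $1$ when
$c>1$.

\paragraph{Large alphabets.}
To see where the logarithm sets in, let $\cH_k$ consist of those $Y\in\cH$ for which
$\rho$ is supported on $[k]=\{1,\ldots,k\}$ and
\[
\frac1{2k}\le\rho_y\le\frac2k,\qquad y\in[k].
\]
The hidden state space remains arbitrary. The next result shows that the logarithm is
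unavoidable as soon as $k$ is slightly larger than $n$.

\begin{theorem}\label{thm:large}
Fix $\eps\in(0,1)$ and $C>1$. Let $n\to\infty$ with $n\log^8n\le k\le n^C$, and put
\[
L=\frac{\log\min\{n,\sqrt k\}}{\log(1/\theta)}.
\]
\begin{itemize}
\item[(a)] If $m\le(1-\eps)n/L$, then $\delta(\cH_k;n,m)\to0$.
\item[(b)] If $m\ge(1+\eps)n/L$, then $\delta(\cH_k;n,m)\to1$.
\end{itemize}
\end{theorem}

The example behind (b) occasionally emits a secret function of a recent symbol. To an
observer who does not know the function, its trajectory looks iid.

\paragraph{Small alphabets.}
When $k$ is slightly smaller than $n$, the logarithm disappears altogether. For
$Y\in\cH$ and a function $f$ taking finitely many values, let
$\sigma^2(f)=\lim_n n^{-1}\var\sum_{t\le n}f(Y_t)$. Define the worst-case integrated
autocorrelation time
\[
\Gamma=\Gamma(G,\theta)=\sup\frac{\sigma^2(f)}{\var_\rho f},
\]
the supremum being over all such $Y$ and $f$ with $\var_\rho f>0$. We check in
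Section~\ref{sec:prelim} that
\begin{equation}\label{eq:Gamma}
\frac{1+\theta}{1-\theta}\le\Gamma\le1+2\sum_{s\ge1}\min\{1,2\sqrt{G\theta^s}\}.
\end{equation}

\begin{theorem}\label{thm:small}
Fix $\eps\in(0,1)$ and let $n\to\infty$.
\begin{itemize}
\item[(a)] Let $\cH^{(n)}$ consist of those $Y\in\cH$ for which every nonzero $\rho_y$
is at least $(\log^8n)/n$. If $m\le(1-\eps)n/\Gamma$, then $\delta(\cH^{(n)};n,m)\to0$.
In particular, this holds for $\cH_k$ when $k\le n/(2\log^8n)$.
\item[(b)] If $k\to\infty$ and $m\ge(1+\eps)n/\Gamma$, then
$\liminf\delta(\cH_k;n,m)>0$.
\end{itemize}
\end{theorem}

For $k=\lfloor n^\alpha\rfloor$, the least cost at which the error over $\cH_k$ can
tend to zero is therefore, to first order,
\[
\begin{cases}
\Gamma,&0<\alpha<1,\\[3pt]
\dfrac\alpha2\cdot\dfrac{\log n}{\log(1/\theta)},&1<\alpha\le2,\\[9pt]
\dfrac{\log n}{\log(1/\theta)},&\alpha\ge2.
\end{cases}
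\]
The coefficient of $\log n$ jumps at $\alpha=1$. On $\cH_k$, the centering term
$\Lambda_n(\rho)$ of the uniform Chernoff bound \cite[Theorem 3]{KW} has order
$\min\{1,\sqrt{k/n}\}$. Thus, for nearly uniform laws and up to logarithmic factors in
$k$, a reduction at constant cost exists exactly where that bound is informative.

\paragraph{Making a sample mean Gaussian.}
The converter of Theorem~\ref{thm:small}(a) must remove the correlations among the
symbol counts. It does so even when $k\gg\sqrt n$, so that there are many more pairs of
symbols than observations. The main step is the following result, which does not
involve Markov chains. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the
positive semidefinite order.

\begin{theorem}\label{thm:gauss}
For each $\eps\in(0,1)$ there is a sequence $\delta_N\to0$ with the following property.
For every $k\le N$ there is a Markov kernel from $(\R^k)^N$ to $\R^k$ such that,
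whenever its inputs $V_1,\ldots,V_N$ are iid with
\[
\E V_1V_1^{\mathsf T}\preceq I,\qquad |V_1|^2\le N/\log^{11/2}N\quad\text{a.s.},
\]
its output is within $\delta_N$ in total variation of
$\cN\bigl(\E V_1,\frac{1+\eps}NI\bigr)$.
\end{theorem}

The kernel does not depend on the law of $V_1$. Each input vector is used both to move
the output and to reduce the covariance of a reserve of Gaussian noise. Random weights
are chosen so that, on average, the effects of all moments beyond the first cancel.

Our results leave open the window $n/(2\log^8n)<k<n\log^8n$. The example for
Theorem~\ref{thm:large}(b) uses hidden states, and we do not claim that statement for
fully observed chains. Finally, the lower bounds concern universal conversion.
Individual estimation problems can escape the logarithm, as those of \cite{KW} do.

\subsection{Related work}

Paulin \cite{Pa} improved the constants of \cite{KW} from quadratic to linear in the
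mixing time, and Chazottes, Gallo and Takahashi \cite{CGT} proved a supremum norm bound
for chains with unbounded memory. These are deviation inequalities and do not produce
independent samples. The standard way to produce them is thinning or blocking, as in Yu
\cite{Yu}, and the upper bound of Theorem~\ref{thm:free} is that well-known argument.
Owen \cite{Ow} studies the efficiency of thinning for estimating a mean.

The closest line of work concerns sampling from the stationary law of an unknown finite
chain: see Asmussen, Glynn and Thorisson \cite{AGT}, Aldous \cite{Al}, Lov\'asz and
Winkler \cite{LW}, and Propp and Wilson \cite{PW}. There the states are observed, no
mixing bound is supplied, and the object is the time needed for one sample. We are given
\eqref{eq:erg} and study the cost per sample of a large batch. We are not aware of
earlier matching bounds for this problem.

Several of our tools have precedents. Shuffling is used to conceal dependence in the
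sample amplification of Axelrod, Garg, Sharan and Valiant \cite{AGSV}, and Han and
Niles-Weed \cite{HN} analyze shuffled product measures through orthogonal expansions of
the $\chi^2$ divergence. Carter \cite{Ca} compares multinomial and Gaussian experiments
of equal size for nearly uniform laws, with error of order $k\log k/\sqrt n$. We give up
a factor $1+\eps$ in sample size and handle unknown dependence for $k$ nearly as large
as $n$. Constructing a signed kernel and then repairing its negative part is the
approach to reductions taken by Lou, Bresler and Pananjady \cite{LBP}. Completing a
random covariance with Gaussian noise is familiar from martingale embeddings
\cite{EMZ}. Theorem~\ref{thm:small}(b) adapts the classical proof that empirical
averages of Markov chains are efficient \cite{GW}.

\section{Methods and proofs}

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Conventions.}
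Logarithms are natural and $\TV{\cdot}=\frac12\|\cdot\|_1$. Constants $c,C$ and
asymptotic notation may depend on $G$, $\theta$ and the fixed parameters of the
statement being proved, but not on the chain unless a single chain has been fixed. We
discard hidden states of stationary probability zero. We write $\Pi$ for the kernel
$\Pi(x'\mid x)=\pi(x')$, and $Au(x)=\sum_{x'}A(x'\mid x)u(x')$ for a function $u$.
Since outputs can be discarded, $\delta(\mathcal C;n,m)$ is nondecreasing in $m$.

\paragraph{Decoupling.}

\begin{lemma}\label{lem:dec}
Let $Y\in\cH$, and let $I_1,\ldots,I_m$ be intervals of times with
$s_i=\min I_{i+1}-\max I_i\ge1$. The joint law of $Y_{I_1},\ldots,Y_{I_m}$ is within
\[
1-\prod_i(1-G\theta^{s_i})_+\le\sum_iG\theta^{s_i}
\]
of the product of its marginals in total variation.
\end{lemma}

\begin{proof}
Given the first $i$ blocks, the law of the hidden state at time $\min I_{i+1}$ is a
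mixture of the laws $A^{s_i}(\cdot\mid x)$. Hence the conditional law of the next block
is within $G\theta^{s_i}$ of its marginal. Couple the blocks to independent ones
successively, using a maximal coupling at each step.
\end{proof}

\paragraph{Covariances.}
Ibragimov's inequality \cite{Ib} states that if the conditional law of $W'$ given $W$ is
almost surely within $\phi$ of $\cL(W')$ in total variation, then square-integrable
functions of $W$ and of $W'$ have correlation at most $2\sqrt\phi$ in absolute value.
For $Y\in\cH$ this gives
\[
|\mathrm{Cov}(f(Y_1),f(Y_{1+s}))|\le\min\{1,2\sqrt{G\theta^s}\}\,\var_\rho f.
\]
The upper bound in \eqref{eq:Gamma} follows. The lower bound comes from the two-state
kernel $\theta I+(1-\theta)\Pi$. Since $\sum_ss\theta^{s/2}<\infty$, we also have, for
every $b\ge1$ and every $f$ taking finitely many values,
\begin{equation}\label{eq:blockvar}
\var\sum_{t=1}^bf(Y_t)\le(\Gamma b+C)\var_\rho f.
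\end{equation}

\subsection{Proof of the dimension-free bound}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The upper bound is Lemma~\ref{lem:dec}. For the lower bound, fix $n$, $m$ and a
converter, and let $K\to\infty$. Choose a law $\pi$ on $[K]$ whose entries are positive,
distinct and at most $2/K$. At each step, let $X$ stay put with probability $\theta$ and
otherwise be \emph{redrawn} from $\pi$. Let $U_t$ be iid uniform on $[K]$, and let
$\iota:[K]^2\to[K^3]$ be a uniformly random injection, all independent. Set
$Y_t=\iota(X_t,U_t)$.

For fixed $\iota$, call the sets $\iota(\{x\}\times[K])$ cells. Then $Y$ is a reversible
Markov chain on the image of $\iota$. For $s\ge1$, its $s$-step law is a mixture of
$\rho$, with weight $1-\theta^s$, and the uniform law on the current cell. So it
satisfies \eqref{eq:erg} with $G=1$. Let $E$ be the set of $m$-tuples whose entries lie
in $m$ different cells. Then $\rho^{\otimes m}(E)\ge1-m^2/K$.

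Now average over $\iota$, and condition on the event that $U_1,\ldots,U_n$ are distinct.
This event has probability $1-o(1)$ and is independent of the redraw times. Under the
conditioning, $(Y_1,\ldots,Y_n)$ is a uniform sequence of distinct elements of $[K^3]$,
whatever $X$, $U$ and the redraw times are. Thus the pair $(Y,Z)$ is independent of the
redraw times.

Given the observations, an unseen symbol lies in the image of $\iota$ with probability
at most $K^2/(K^3-n)$. Up to probability $o(1)$, therefore, $Z\in E$ requires that $Z$
list, in some order, the observations at $m$ distinct times $t_1<\cdots<t_m$. It also
requires a redraw in each interval $(t_i,t_{i+1}]$. Given $(Y,Z)$, the latter has
probability
\[
\prod_i(1-\theta^{t_{i+1}-t_i})\le\prod_i(1-\theta^{s_i}),
\]
because $s\mapsto\log(1-\theta^s)$ is increasing and concave. Hence, for some $\iota$,
the converter's error is at least $1-\prod_i(1-\theta^{s_i})-o(1)$.
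\end{proof}

\noindent\emph{Remark.} Since the cells have distinct masses, $E$ describes a task that
refers to $\rho$ alone: list $m$ symbols whose probabilities are positive and pairwise
different.

\subsection{Proof of the large-alphabet bounds}

The converter for Theorem~\ref{thm:large}(a) thins the trajectory and then shuffles it.

\begin{lemma}\label{lem:shuffle}
Let $Y\in\cH_k$ and suppose that $\beta=G\theta^s\sqrt k\le1/1200$. If $Z$ is a uniformly
random rearrangement of $Y_s,Y_{2s},\ldots,Y_{ms}$, then
\[
\chi^2\bigl(\cL(Z)\,\|\,\rho^{\otimes m}\bigr)\le2(600\beta)^2.
\]
\end{lemma}

\begin{proof}
Put $\phi_z(x)=B(z\mid x)/\rho_z-1$. Then
\[
\sum_z\rho_z\phi_z(x)=\sum_x\pi(x)\phi_z(x)=0,\qquad
\sum_z\rho_z|\phi_z(x)|\le2,\qquad\sum_x\pi(x)|\phi_z(x)|\le2.
\]
The density of the unshuffled sequence with respect to $\rho^{\otimes m}$ is
\[
\E\prod_{i=1}^m\bigl(1+\phi_{z_i}(X_{is})\bigr)=\sum_{S\subseteq[m]}F_S(z),
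\qquad F_S(z)=\E\prod_{i\in S}\phi_{z_i}(X_{is}).
\]
Each $F_S$ has mean zero in each of its variables. If $|S|=j$, shuffling replaces $F_S$
by the average of $\binom mj$ mutually orthogonal functions, one for each $j$-set of
coordinates, each of $L^2(\rho^{\otimes m})$ norm at most $\|F_S\|_2$. Terms with
different $j$ are orthogonal as well. Thus
\begin{equation}\label{eq:chi}
\chi^2\le\sum_{j=1}^m\binom mj^{-1}\Bigl(\sum_{|S|=j}\|F_S\|_2\Bigr)^2.
\end{equation}

Between two consecutive elements of $S$ at distance $d$, write the transition kernel as
$\Pi+(A^{sd}-\Pi)$, and expand. Each choice of $\Pi$ cuts $S$, so each resulting term is
a product of functions of disjoint \emph{runs} of consecutive elements of $S$. A run
with one element contributes zero. A run with internal gaps $d_1,\ldots,d_a$, where
$a\ge1$, contributes
\[
H(z_0,\ldots,z_a)=\sum_{x_0,\ldots,x_a}\pi(x_0)\phi_{z_0}(x_0)
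\prod_{i=1}^a(A^{sd_i}-\Pi)(x_i\mid x_{i-1})\,\phi_{z_i}(x_i).
\]
For each fixed $z_0$, the $L^1(\rho^{\otimes a})$ norm of $H$ is at most
$2\prod_i4G\theta^{sd_i}$. Every atom of $\rho^{\otimes a}$ has mass at least
$(2k)^{-a}$, so
\[
\|H\|_2\le2(2k)^{a/2}\prod_{i=1}^a4G\theta^{sd_i}
\le\prod_{i=1}^a12\beta\,\theta^{s(d_i-1)}.
\]
As $\theta^s\le1/2$, summing over any one internal gap gives a factor of at most
$24\beta$.

A nonzero term with $|S|=j$ has $u\le j/2$ runs and $j-u\ge j/2$ internal gaps. It is
determined by these gaps, the numbers of elements in the runs (at most $2^j$ choices in
all), and the starting points of the runs. For the starting points there are at most
$\binom mu\le(2em/j)^{j/2}$ choices. So the inner sum in \eqref{eq:chi} vanishes for
$j=1$, and in general it is at most $2^j(2em/j)^{j/2}(24\beta)^{j/2}$. Using
$\binom mj\ge(m/j)^j$, we obtain
$\chi^2\le\sum_{j\ge2}(192e\beta)^j\le2(600\beta)^2$.
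\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(a)]
Let $r=\min\{n,\sqrt k\}=\theta^{-L}$ and $s=\lfloor n/m\rfloor$. Then
$s\ge L/(1-\eps)-1$, so $r\theta^s\to0$. Apply Lemma~\ref{lem:dec} if $r=n$, and
Lemma~\ref{lem:shuffle} together with $\TV{\cdot}\le\frac12\sqrt{\chi^2}$ if
$r=\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(b)]
We may take $m=\lceil(1+\eps)n/L\rceil$. Fix $\eta\in(0,1/2)$ such that
\begin{equation}\label{eq:eta}
(1-2\eta)(1+\eps)-\frac1{1-\eta}>\eta,
\end{equation}
and, with $r$ as above, set
\[
\ell=\lfloor(1-\eta)L\rfloor,\qquad p=\frac{\log^2n}r,\qquad h=\frac{pn}L.
\]
Here $L$ has order $\log n$, and $k\ge r^2\ge n\log^8n$ for large $n$. Direct
substitution gives
\begin{equation}\label{eq:orders}
\begin{gathered}
h\to\infty,\qquad \frac{m^2}k=o(h^2),\qquad\frac{n\ell pm}k=o(h),\\
\frac{n^2}k=o(m),\qquad\frac{(n\ell p)^2}k\to0,\qquad m(\ell p)^2\to0.
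\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 1: a random chain.}
Divide $[k]$ into pairs. Independently for each pair, give its two symbols opposite
uniformly random signs $\xi_y=\pm1$. A leftover symbol gets $\xi_y=0$. Let
$\rho^0_y=(1+\xi_y/3)/k$. Given $\xi$, choose $g:[k]\to[k]$ with iid values of law
$\rho^0$.

The hidden state consists of the symbol currently shown, a stored symbol $x$, and a
counter $d\in\{0,\ldots,\ell\}$. At each step, one of two things happens.
\begin{itemize}
\item With probability $1-\theta$ the chain \emph{resets}. It draws a fresh symbol from
$\rho^0$, shows it and stores it. It sets $d=l$ with probability
$p\theta^{-l}/(1-\theta)$ for $1\le l\le\ell$, and $d=0$ with the remaining probability.
\item With probability $\theta$ it keeps $x$. It shows $g(x)$ if $d=1$, and otherwise a
fresh draw from $\rho^0$. It then replaces $d$ by $\max\{d-1,0\}$.
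\end{itemize}
The probabilities assigned to $d=1,\ldots,\ell$ sum to at most
$pr^{1-\eta}/(1-\theta)^2=o(1)$, so the definition is valid for large $n$. Two copies of
the chain can be merged at a common reset, so \eqref{eq:erg} holds with $G=1$. We use the
stationary version indexed by $\mathbb Z$.

For $1\le l\le\ell$, call $(t,t+l)$ a \emph{link} if the chain resets at time $t$,
chooses $d=l$, and does not reset during $(t,t+l]$. Each such pair of times is a link
with probability exactly $p$, and in that case $Y_{t+l}=g(Y_t)$. The link events of two
different pairs are independent if their closed intervals are disjoint, and mutually
exclusive otherwise. In particular, they are never positively correlated.

The stationary law of the shown symbol is
\[
\rho=(1-\ell p)\rho^0+\ell p\,g_*\rho^0,
\]
where $g_*\rho^0$ is the image of $\rho^0$ under $g$. Given $\xi$, each $|g^{-1}(y)|$ is
binomial with mean at most $4/3$. Since $k\le n^C$, all of these are at most $n^{1/3}$
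with probability $1-o(1)$. As $\ell pn^{1/3}\to0$, the chain then belongs to $\cH_k$.
Moreover,
\[
\E\,\chi^2(\rho\,\|\,\rho^0)\le(\ell p)^2\,k\sum_x(\rho^0_x)^2\le2(\ell p)^2.
\]
Relative entropy is at most $\chi^2$, so Pinsker's inequality and \eqref{eq:orders} give
\begin{equation}\label{eq:close}
\E\TV{\rho^{\otimes m}-(\rho^0)^{\otimes m}}\to0.
\end{equation}

\medskip\noindent\emph{Step 2: two tests.}
For an $m$-tuple $Z$, let $\cZ$ be the set of symbols of $[k]$ that occur in it, and let
$R(g,\cZ)=|\{y\in\cZ:g(y)\in\cZ\}|$. Consider the conditions
\[
\text{(I)}\quad\sum_{y\in\cZ}\xi_y\ge\frac{(1-\eta)m}3,\qquad\qquad
\text{(II)}\quad R(g,\cZ)\le|\cZ|\rho^0(\cZ)+\frac{\eta h}2.
\]
Suppose that $Z$ has law $(\rho^0)^{\otimes m}$ given $(\xi,g)$. Then $\xi_{Z_i}$ has mean
$1/3+O(1/k)$, and the expected number of repeated entries is $O(m^2/k)=o(m)$. So (I)
holds with probability $1-o(1)$. Given $(\xi,Z)$, the count $R(g,\cZ)$ is binomial with
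mean $|\cZ|\rho^0(\cZ)$ and variance at most $2m^2/k=o(h^2)$. So (II) holds with
probability $1-o(1)$. By \eqref{eq:close}, both conclusions remain true when $Z$ has law
$\rho^{\otimes m}$.

It suffices to prove that, on average over $(\xi,g)$, the output of any converter
satisfies both tests with probability $o(1)$. The average error then tends to $1$, and
hence so does the largest error among those chains that lie in $\cH_k$.

\medskip\noindent\emph{Step 3: the links are invisible.}
From now on, consider only links that end in $[1,n]$. They start at times $t\ge1-\ell$,
and their starting symbols are fresh draws. Let $\Omega$ be the event that these
starting symbols are distinct. Then $\P(\Omega^c)\le2(n\ell p)^2/k\to0$. Condition on
$\xi$, the links and all fresh draws. On $\Omega$, the symbols shown at the ends of the
links are values of $g$ at distinct arguments. They are therefore iid with law
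$\rho^0$ and independent of the other values of $g$.

Consequently the following experiment has the same law on $\Omega$, and we may work with
it instead. Given $\xi$, generate three independent objects: the links, iid symbols
$Y_{1-\ell},\ldots,Y_n$ of law $\rho^0$, and a function $\tilde g$ with iid values of law
$\rho^0$. On $\Omega$, define $g(Y_t)=Y_{t'}$ for each link $(t,t')$, and $g=\tilde g$
elsewhere. Feed $Y_1,\ldots,Y_n$ to the converter. In this experiment the links are
independent of $(\xi,Y,Z)$.

\medskip\noindent\emph{Step 4: passing (I) forces the converter to copy.}
Each pair of symbols has $\rho^0$-mass $2/k$ regardless of $\xi$. Given
$Y_1,\ldots,Y_n$ and $Z$, the signs of different pairs are therefore independent. In a
pair that was never observed, both signs have conditional mean $0$. In a pair observed
exactly once, the observed symbol has mean $1/3$ and its partner has mean $-1/3$. The
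expected number of pairs observed more than once is at most $n^2/k=o(m)$, and the
conditional variance of $\sum_{y\in\cZ}\xi_y$ is at most $m$.

Let $S=\{t\in[n]:Y_t\in\cZ\}$. By the above, with probability $1-o(1)$,
\[
\sum_{y\in\cZ}\xi_y\le\frac{|S|}3+\frac{\eta m}3,
\]
and then (I) implies $|S|\ge(1-2\eta)m$. At most $n/((1-\eta)L)$ of the gaps between
consecutive elements of $S$ exceed $\ell$. By \eqref{eq:eta}, outside an event of
probability $o(1)$, test (I) thus implies that
\begin{equation}\label{eq:pairs}
S\text{ contains at least }\eta n/L\text{ pairs }t<t'\text{ with }t'-t\le\ell.
\end{equation}

\medskip\noindent\emph{Step 5: copying fails (II).}
Let $R_+$ count the links with both ends in $S$, and let $R_-$ count the links $(t,t')$
with $\tilde g(Y_t)\in\cZ$. On $\Omega$,
\[
R(g,\cZ)\ge R(\tilde g,\cZ)-R_-+R_+.
\]
As in Step 2, $R(\tilde g,\cZ)\ge|\cZ|\rho^0(\cZ)-\eta h/10$ with probability $1-o(1)$.
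Next, $\E R_-\le n\ell p\cdot2m/k=o(h)$, so $R_-\le\eta h/10$ with probability $1-o(1)$.
Finally, condition on any $(\xi,Y,Z)$ satisfying \eqref{eq:pairs}. Then $R_+$ has mean
at least $\eta h\to\infty$ and, by Step 1, variance at most its mean. Hence
$R_+\ge9\eta h/10$ with probability $1-o(1)$. These three estimates together violate
(II), as required.
\end{proof}

\subsection{Proof of the Gaussian conversion}

We use a one-dimensional construction, which is proved in Section~\ref{sec:aux}.

\begin{lemma}\label{lem:marks}
For each $\eta\in(0,1)$ there is $c>0$ such that, for all sufficiently large $a$, there
is a finite signed measure $\nu$ on pairs $(\zeta,w)\in\R\times\{1,a^2\}$ with
\begin{equation}\label{eq:marks}
\int e^{iu\zeta+wu^2/2}\,d\nu=1+iu\qquad\text{for all }u\in\R,
\end{equation}
with $\int w\,d\nu\le1+\eta$, and with negative part of mass
$\|\nu_-\|\le\exp(-ca^{2/3})$.
\end{lemma}

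\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Apply Lemma~\ref{lem:marks} with $\eta=\eps/4$ and $a=\log^2N$. The total mass of $|\nu|$
is $\|\nu\|=1+2\|\nu_-\|=1+o(1/N)$. Put
\[
\lambda=N-N^{2/3},\qquad v=(1+\eps)\lambda^2/N=(1+\eps-o(1))N.
\]
Independently of the data, generate a Poisson process of rate $1$ on $[0,\lambda]$, with
counting function $P_t$, and iid marks $(\zeta_j,w_j)$ of law $|\nu|/\|\nu\|$. For the
analysis, extend the data to an infinite iid sequence. Define
\[
S_t=\sum_{j\le P_t}\zeta_jV_j,\qquad Q_t=\sum_{j\le P_t}w_jV_jV_j^{\mathsf T}.
\]
The procedure \emph{succeeds} if $P_\lambda\le N$ and $Q_\lambda\preceq(1+\eps/2)NI$. It
then draws a vector from $\cN(S_\lambda,vI-Q_\lambda)$ and returns it divided by
$\lambda$. Otherwise it returns $0$.

We first check that it succeeds with probability $1-o(1)$. Chebyshev's inequality
handles $P_\lambda$. The matrix Chernoff bound \cite[Theorem 1.1]{Tr} states that if
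$M_j$ are independent positive semidefinite $k\times k$ matrices of operator norm at
most $R$, and $u=\|\sum_j\E M_j\|$, then
\[
\P\Bigl(\bigl\|\textstyle\sum_jM_j\bigr\|\ge t\Bigr)
\le k\bigl[e^{t-u}(u/t)^t\bigr]^{1/R},\qquad t\ge u.
\]
The right side increases with $u$. Apply this to $M_j=w_jV_jV_j^{\mathsf T}$, $j\le N$.
We may take $R=N/\log^{3/2}N$. Also $\E w_j\le1+\eps/4+2a^2\|\nu_-\|$, so
$u\le(1+\eps/3)N$ for large $N$. At $t=(1+\eps/2)N$ the bound is at most
$N\exp(-c\log^{3/2}N)=o(1)$.

We now identify the law of the output. Let $\mu=\E V_1$. Let $\kappa_j=\pm\|\nu\|$ be the
density of $\nu$ with respect to $|\nu|/\|\nu\|$ at the $j$th mark, and put
$J_t=\prod_{j\le P_t}\kappa_j$. This is a martingale with mean $1$, and
\begin{equation}\label{eq:J}
\E(J_\lambda-1)^2=\exp\bigl(\lambda(\|\nu\|^2-1)\bigr)-1=o(1).
\end{equation}
For fixed $\omega\in\R^k$, consider
\[
H_t=J_t\exp\Bigl(i\langle\omega,S_t+(\lambda-t)\mu\rangle
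-\tfrac12\omega^{\mathsf T}(vI-Q_t)\omega\Bigr).
\]
At the $j$th arrival, $H_t$ is multiplied by
\[
\kappa_j\exp\Bigl(i\zeta_j\langle\omega,V_j\rangle
+\tfrac12w_j\langle\omega,V_j\rangle^2\Bigr).
\]
These factors are iid and bounded, and by \eqref{eq:marks} their mean is
$1+i\langle\omega,\mu\rangle$. The product of the factors arriving in a time interval of
length $\Delta$ therefore has mean $e^{i\Delta\langle\omega,\mu\rangle}$. This is exactly
offset by the term $(\lambda-t)\mu$, so $H_t$ is a martingale.

Let $T$ be the first time at which $Q_t\not\preceq(1+\eps/2)NI$, or $T=\lambda$ if there
is none. Each jump of $Q$ has norm at most $R=o(N)$, so $Q_T\preceq vI$ for large $N$.
Thus
\[
\Phi=\cN\bigl(S_T+(\lambda-T)\mu,\ vI-Q_T\bigr)
\]
is a random probability measure, and $H_T$ is the Fourier transform of $J_T\Phi$ at
$\omega$. Optional stopping gives $\E H_T=H_0$ for every $\omega$. By uniqueness of
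Fourier transforms of finite signed measures,
\[
\E[J_T\Phi]=\cN(\lambda\mu,vI).
\]
By \eqref{eq:J}, the measure $\E\Phi$ differs from this by at most
$\E|J_T-1|\le\E|J_\lambda-1|=o(1)$ in total variation. Since $Q_t$ is increasing, success
implies $T=\lambda$, and then $\Phi$ is precisely the law from which the procedure
draws. Dividing by $\lambda$ proves the theorem, all the estimates being uniform in $k$
and in the law of $V_1$.
\end{proof}

\subsection{Proof of the small-alphabet bounds}

The next lemma, also proved in Section~\ref{sec:aux}, leads from Gaussian variables back
to counts.

\begin{lemma}\label{lem:poisson}
For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. For every
$v\ge1$, some Markov kernel maps $\cN(\mu,v)$ to within $Ce^{-cv}$ of
$\mathrm{Poisson}(\mu)$ in total variation, simultaneously for all $\mu\ge(1+\eta)v$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:small}(a)]
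Fix a small $\eta>0$, and let $s=\lceil2\log n/\log(1/\theta)\rceil$ and
$b=\lceil s/\eta\rceil$. From the first $\lfloor\eta n\rfloor$ observations, keep every
$s$th as a pilot sample. From the rest, take as many blocks of length $b$ as possible,
each preceded by $s$ discarded observations. Their number $N$ has order $n/\log n$ and
satisfies $Nb\ge(1-3\eta)n$ for large $n$. By Lemma~\ref{lem:dec}, at a price of
$nG\theta^s\le G/n$ in total variation, we may assume that the pilot observations and
the blocks are all independent.

Let $\hat\rho$ be the empirical law of the pilot sample. Each symbol in the support of
$\rho$ has expected pilot count at least $c\log^7n$. By the binomial Chernoff bound and
a union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:pilot}
|\hat\rho_y-\rho_y|\le\rho_y/\log n\qquad\text{for all }y.
\end{equation}
Condition on such a pilot sample. It reveals the support of $\rho$, which has size
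$k\le n/\log^8n\le N$.

For a block in which $y$ occurs $W_y$ times, form the vector $V\in\R^k$ with coordinates
\[
V(y)=\frac{W_y-b\hat\rho_y}{\sqrt{(1+\eta)\Gamma b\hat\rho_y}}.
\]
We verify the hypotheses of Theorem~\ref{thm:gauss}. For a unit vector $u$, the function
$f(y)=u_y/\sqrt{\hat\rho_y}$ has $\var_\rho f\le1+o(1)$ by \eqref{eq:pilot}. So
\eqref{eq:blockvar} gives $\var\langle u,V\rangle\le(1+o(1))/(1+\eta)$. Also,
\[
|\E V|^2\le b\sum_y\frac{(\rho_y-\hat\rho_y)^2}{\hat\rho_y}=O(b/\log^2n)=o(1).
\]
Hence $\E VV^{\mathsf T}\preceq I$ for large $n$. Since $\sum_yW_y=b$,
\[
|V|^2\le\frac1b\sum_y\frac{W_y^2}{\hat\rho_y}\le\frac b{\min_y\hat\rho_y}
=O(n/\log^7n)=O(N/\log^6N).
\]

Apply Theorem~\ref{thm:gauss} with parameter $\eta$, and undo the known affine map that
defines $V$. Up to error $o(1)$, we obtain independent variables
\[
U_y\sim\cN\Bigl(\rho_y,\ \frac{(1+\eta)^2\Gamma\hat\rho_y}{Nb}\Bigr).
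\]
Let $M=Nb/((1+\eta)^4\Gamma)$. The variable $MU_y$ has mean $M\rho_y$ and known variance
$v_y=M\hat\rho_y/(1+\eta)^2$. For large $n$ we have $M\rho_y\ge(1+\eta)v_y$ and
$v_y\ge c\log^8n$. Applying Lemma~\ref{lem:poisson} to each coordinate produces
independent $\mathrm{Poisson}(M\rho_y)$ counts, with total error $o(1)$.

List the symbols with these multiplicities in uniformly random order. The result is an
iid sequence from $\rho$ whose length is an independent $\mathrm{Poisson}(M)$ variable.
If $\eta$ is small enough, then $M\ge(1-\eps/2)n/\Gamma$, so the length is at least $m$
with probability $1-o(1)$. The converter returns the first $m$ entries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}(b)]
We may assume that $m/n\to\gamma=(1+\eps)/\Gamma$. Choose $Y\in\cH$ and a finitely valued
$f$ with mean $0$, variance $1$ and $\sigma^2=\sigma^2(f)>1/\gamma$. Replacing the hidden
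state by $(X_t,Y_t)$ preserves \eqref{eq:erg}, so we may regard $f$ as a function of the
hidden state. Next, replace $A$ by $(1-\eta)A+\eta\Pi$. This multiplies $A^s-\Pi$ by
$(1-\eta)^s$, and for small $\eta>0$ it preserves the inequality $\gamma\sigma^2>1$.

Every kernel $A'$ for which $\Delta=\sup_x\TV{A'(\cdot\mid x)-A(\cdot\mid x)}$ is small
enough now satisfies \eqref{eq:erg}. To see this, choose $s_0$ with
$2G(1-\eta)^{s_0}<1$. For small $\Delta$, the kernel $(A')^{s_0}$ contracts total
variation by a factor of at most $\theta^{s_0}$. So $A'$ has a stationary law within
$s_0\Delta/(1-\theta^{s_0})$ of $\pi$. The inequalities \eqref{eq:erg} for $1\le s<s_0$
persist because they are strict for $A$, the case $s=0$ is trivial, and contraction gives
all larger $s$.

Let $u=\sum_{s\ge0}A^sf$, which is bounded and satisfies $u-Au=f$. Put
$D(x,x')=u(x')-Au(x)$. Then $D(X_1,X_2)$ has conditional mean zero given $X_1$, and
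\[
\E D(X_1,X_2)^2=\pi(u^2)-\pi((Au)^2)=\pi(f(2u-f))=\sigma^2.
\]
For $t=n^{-1/2}$ and large $n$, define $A_t(x'\mid x)=A(x'\mid x)(1+tD(x,x'))$, with
stationary law $\pi_t$. Then $\pi_t\to\pi$ in total variation, and
\[
\pi_t(f)=\pi_t(A_tu-Au)=t\sum_{x,x'}\pi_t(x)A(x'\mid x)D(x,x')^2=t(\sigma^2+o(1)).
\]

Divide $[k]$ into groups of sizes $k\pi(f=a)+O(1)$, one for each value $a$ of $f$, and let
a state $x$ emit a uniform element of the group of $f(x)$. For large $n$, both $A$ and
$A_t$ then give members of $\cH_k$, and $f$ can be read off the emitted symbol. Let $P_0$
and $P_t$ be the laws of $n$ steps of the two chains, both started from $\pi$. The law
$P_t$ is within $o(1)$ of its stationary version, and
\[
\mathrm{KL}(P_0\,\|\,P_t)=-(n-1)\,\E\log\bigl(1+tD(X_1,X_2)\bigr)\to\sigma^2/2.
\]

Suppose that some converters have error tending to $0$ along a subsequence. By the
central limit theorem for bounded iid arrays, $m^{-1/2}\sum_if(Z_i)$ then converges in
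law to $\cN(0,1)$ under $P_0$ and to $\cN(\sqrt\gamma\,\sigma^2,1)$ under $P_t$. Relative
entropy does not increase under Markov kernels and is lower semicontinuous under weak
convergence. Hence $\gamma\sigma^4/2\le\sigma^2/2$, contradicting $\gamma\sigma^2>1$.
\end{proof}

\subsection{The stationarity assumption}

Theorems~\ref{thm:large} and~\ref{thm:small} remain true if the hidden chain may start
from an arbitrary unknown law, with $\rho$ still denoting the stationary marginal. The
lower bounds carry over because the class only grows. For the upper bounds, discard the
first $\lceil\log n\rceil$ observations. By \eqref{eq:erg}, what remains is within
$G\theta^{\log n}=o(1)$ of a stationary trajectory. The converters above apply to it with
$\eps/2$ in place of $\eps$.

\subsection{Auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:marks}]
Let $\varphi_v$ be the density of $\cN(0,v)$, and let $q=\eta/a^2$. Give the point
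$(\zeta,w)=(1,1)$ mass $1-q$, and give the line $w=a^2$ the signed density
\[
\psi(\zeta)=\Bigl(1+\frac\zeta{a^2}\Bigr)\varphi_{a^2}(\zeta)
-(1-q)\varphi_{a^2-1}(\zeta-1).
\]
Then
\[
e^{a^2u^2/2}\int e^{iu\zeta}\psi(\zeta)\,d\zeta=1+iu-(1-q)e^{iu+u^2/2},
\]
which gives \eqref{eq:marks}. Since $\int\psi=q$, we have
$\int w\,d\nu=1-q+qa^2\le1+\eta$.

To bound the negative part, write $\zeta=at$. For $|t|\le a/2$,
\begin{align*}
\log\frac{\varphi_{a^2-1}(\zeta-1)}{\varphi_{a^2}(\zeta)}
&=-\frac12\log(1-a^{-2})+\frac{2t/a-1/a^2-t^2/a^2}{2(1-a^{-2})}\\
&=\log\Bigl(1+\frac ta\Bigr)+O\Bigl(\frac{(1+|t|)^3}{a^3}\Bigr).
\end{align*}
For a suitable $c_1=c_1(\eta)>0$ and large $a$, the error term is at most $q$ whenever
$|t|\le c_1a^{1/3}$. Since $(1-q)e^q\le1$, we have $\psi\ge0$ on this range. By Gaussian
tail bounds, the integral of $|\psi|$ outside it is at most $\exp(-ca^{2/3})$.
\end{proof}

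\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
For $u\in\R$, define real numbers $c_j(u)$ by
\[
F_u(z)=\exp\Bigl(u(z-1)-\frac v2(z-1)^2\Bigr)=\sum_{j\ge0}c_j(u)z^j.
\]
They sum to $1$. On the unit circle, with $d=1-\operatorname{Re}z$,
\[
\log|F_u(z)|=d(v-u)-vd^2\le\frac{(v-u)_+^2}{4v},\qquad
|F_u'(z)|\le(|u|+2v)|F_u(z)|.
\]
By Cauchy--Schwarz and Parseval,
$\sum_{j\ge1}|c_j(u)|\le2\max_{|z|=1}|F_u'(z)|$. Thus
\begin{equation}\label{eq:l1}
\sum_{j\ge0}|c_j(u)|\le(1+2|u|+4v)\exp\frac{(v-u)_+^2}{4v}.
\end{equation}
If $U\sim\cN(\mu,v)$, then $\E F_U(z)=e^{\mu(z-1)}$. The bound \eqref{eq:l1} is
integrable, so $\E c_j(U)=e^{-\mu}\mu^j/j!$.

Our kernel outputs $j$ with probability proportional to $c_j(u)_+$. Its $\ell^1$ distance
from $(c_j(u))_j$ is $2\sum_jc_j(u)_-$. It therefore suffices to show that
$\E\sum_jc_j(U)_-\le Ce^{-cv}$.

On the event $U<(1+\eta/2)v$, the variable $x=\mu-U$ satisfies $x\ge\eta v/2$,
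$(v-U)_+\le x$ and $|U|\le2v+x$. By \eqref{eq:l1}, this event contributes at most
\[
\int_{\eta v/2}^\infty(1+8v+2x)\,e^{-x^2/(4v)}\frac{dx}{\sqrt{2\pi v}}\le Ce^{-cv}.
\]

Now let $u\ge(1+\eta/2)v$, and put $r=(u+v)/(2v)\ge1+\eta/4$. In terms of the monic
Hermite polynomials, defined by $e^{xt-t^2/2}=\sum_j\mathrm{He}_j(x)t^j/j!$,
\[
c_j(u)=e^{-u-v/2}\,\frac{v^{j/2}}{j!}\,\mathrm{He}_j(2r\sqrt v).
\]
The zeros of $\mathrm{He}_j$ are the eigenvalues of the symmetric tridiagonal matrix with
zero diagonal and off-diagonal entries $\sqrt1,\ldots,\sqrt{j-1}$, so they lie in
$[-2\sqrt j,2\sqrt j]$. Hence $c_j(u)\ge0$ for $j\le vr^2$.

On the circle $z=re^{i\omega}$, the function $\log|F_u(z)|$ equals a constant plus
$vr^2(2\cos\omega-\cos^2\omega)$, so it is largest at $z=r$. Cauchy's estimate gives
$|c_j(u)|\le F_u(r)r^{-j}$, and therefore
\[
\sum_jc_j(u)_-\le\frac{F_u(r)\,r^{-vr^2}}{1-1/r}=\frac{e^{-v\Psi(r)}}{1-1/r},
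\qquad\Psi(r)=r^2\log r-\frac{(r-1)(3r-1)}2.
\]
We have $\Psi(1)=0$ and $\Psi'(r)=2(r\log r-r+1)>0$ for $r>1$. So
$\Psi(r)\ge\Psi(1+\eta/4)>0$, which completes the proof.
\end{proof}

\end{document}
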